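# A Short Proof of the Generalization Bound for Graph Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph-regularized multiview canonical correlation analysis (GMCCA) learns projections under which several views of a common source nearly agree. Chen, Wang, and Giannakis bounded the disagreement on unseen sources by its training average, plus a confidence term and a Rademacher complexity term. This note proves their theorem from first principles, using one convexity inequality together with those of Cauchy–Schwarz and Markov. No symmetrization, contraction principle, or bounded-differences inequality is needed. The argument also yields a stronger conclusion: the complexity term disappears, the confidence term shrinks, and the bound becomes two-sided.**

***Index Terms*—Canonical correlation analysis, multiview learning, generalization bound, concentration inequality**

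## I. Introduction

Sensor networks, genomic studies, and document collections routinely supply several descriptions of the same entities. Canonical correlation analysis (CCA) [7] and its multiview extensions [9] extract what these descriptions share. When a graph relating the entities is also available, the GMCCA of Chen, Wang, and Giannakis [2] encourages the shared representation to vary smoothly over that graph. Their main theorem [2, Th. 1] guarantees that projected views which agree on the training set also agree, on average, on new data.

The proof in [2] follows the two-view analysis of [13, Ch. 6.5]; see also [5]. It embeds the error in a linear function class, clips that class, and invokes three results:

- a Rademacher generalization theorem [13, Th. 4.9], which rests on symmetrization and two uses of McDiarmid's inequality [10];
- the contraction principle [1, Th. 12];
- a complexity estimate for kernel classes [13, Th. 4.12].

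A second line of work studies spectral methods through the Hilbert–Schmidt error of sample covariance operators [4], [12], [14]. In particular, [12] shortened several proofs in spectral approximation by appealing to the Hilbert-space Hoeffding inequality of Pinelis [11, Th. 3.5].

The present note takes this second viewpoint, but assumes no concentration theorem. Its main observation is that the confidence term of [2] alone covers the entire generalization gap. Indeed, the error is a linear functional of one positive semidefinite random matrix, and positivity keeps the fluctuations of that matrix small enough to beat the constant in [2]. The complexity term therefore never has to be derived.

What remains is a special case of Pinelis' inequality, which is proved here in a few lines from known ideas. The hyperbolic cosine of the norm is Pinelis' test function [11], and bounding a convex function by its chord is Hoeffding's device [6]. Juškevičius and Šileikis obtain a vector chord bound for a wider class of functions by differentiation [8, Lem. 6]. Chen and Lyu use the convexity of $\cosh\sqrt t$ after symmetrizing [3, Lem. C.1]. Here that convexity is applied directly to the centered summands.

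*Notation*: Matrices and column vectors are set in bold upper and lower case, respectively. We write $\langle\mathbf A,\mathbf B\rangle:={\rm Tr}(\mathbf A^\top\mathbf B)$, with associated Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|_2$ for the Euclidean norm. The operator ${\rm bdiag}(\cdot)$ forms a block-diagonal matrix. The index $m<m'$ runs over all pairs with $1\le m<m'\le M$.

## II. Preliminaries

Let $\check{\mathbf s}_1,\ldots,\check{\mathbf s}_N\in\mathbb R^\rho$ be source vectors, observed through $M\ge2$ fixed maps $\boldsymbol\psi_m:\mathbb R^\rho\to\mathbb R^{D_m}$. These maps are linear in [2], although only their measurability is used here. Let $\mathbf X_m\in\mathbb R^{D_m\times N}$ collect the data of view $m$, and let $\mathbf L_{\mathcal G}$ be the Laplacian of a graph on the sources. Given $\gamma\ge0$, GMCCA finds loading matrices $\mathbf U_m\in\mathbb R^{D_m\times d}$ and a shared representation $\mathbf S\in\mathbb R^{d\times N}$ by solving

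$$
\min_{\{\mathbf U_m\},\,\mathbf S}\ \sum_{m=1}^M\|\mathbf U_m^\top\mathbf X_m-\mathbf S\|_F^2+\gamma\,{\rm Tr}(\mathbf S\mathbf L_{\mathcal G}\mathbf S^\top)
\quad\text{s. to}\quad\mathbf S\mathbf S^\top=\mathbf I. \tag{1}
$$

The bound below holds for all loading matrices at once, so no property of the optimizers of (1) will be needed.

## III. Generalization Bound of GMCCA

As in [2], the disagreement among the projected views of a source $\check{\mathbf s}$ is

$$
g(\check{\mathbf s}):=\sum_{m<m'}\|\mathbf U_m^\top\boldsymbol\psi_m(\check{\mathbf s})-\mathbf U_{m'}^\top\boldsymbol\psi_{m'}(\check{\mathbf s})\|_2^2 .
$$

Its training average is $\bar g_N:=N^{-1}\sum_{n=1}^N g(\check{\mathbf s}_n)$, while $\mathbb E[g(\check{\mathbf s})]$ denotes its mean over a fresh source, with the loadings held fixed. Put $\kappa_m(\check{\mathbf s},\check{\mathbf s}):=\|\boldsymbol\psi_m(\check{\mathbf s})\|_2^2$.

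We first express $g$ as an inner product. This is the linearization of [2], [13], arranged in matrix form so that positivity is visible. For $m<m'$, let

$$
\mathbf V_{mm'}:=\begin{bmatrix}\mathbf U_m\\-\mathbf U_{m'}\end{bmatrix},\qquad
\mathbf z_{mm'}(\check{\mathbf s}):=\begin{bmatrix}\boldsymbol\psi_m(\check{\mathbf s})\\ \boldsymbol\psi_{m'}(\check{\mathbf s})\end{bmatrix},
$$

and form, with one block per pair,

$$
\mathbf Q:={\rm bdiag}\big(\{\mathbf V_{mm'}\mathbf V_{mm'}^\top\}\big),\qquad
\mathbf Z(\check{\mathbf s}):={\rm bdiag}\big(\{\mathbf z_{mm'}(\check{\mathbf s})\mathbf z_{mm'}^\top(\check{\mathbf s})\}\big).
$$

Each block obeys $\|\mathbf V^\top\mathbf z\|_2^2=\langle\mathbf V\mathbf V^\top,\mathbf z\mathbf z^\top\rangle$, $\|\mathbf V\mathbf V^\top\|_F=\|\mathbf V^\top\mathbf V\|_F$, and $\|\mathbf z\mathbf z^\top\|_F=\|\mathbf z\|_2^2$. Summing over the blocks gives

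$$
g(\check{\mathbf s})=\langle\mathbf Q,\mathbf Z(\check{\mathbf s})\rangle, \tag{2a}
$$

$$
\|\mathbf Q\|_F^2=\sum_{m<m'}\|\mathbf U_m^\top\mathbf U_m+\mathbf U_{m'}^\top\mathbf U_{m'}\|_F^2, \tag{2b}
$$

$$
\|\mathbf Z(\check{\mathbf s})\|_F^2=\sum_{m<m'}[\kappa_m(\check{\mathbf s},\check{\mathbf s})+\kappa_{m'}(\check{\mathbf s},\check{\mathbf s})]^2. \tag{2c}
$$

**Theorem 1.** *Let $\check{\mathbf s}_1,\ldots,\check{\mathbf s}_N$ be i.i.d. with law $\mathcal D$, let $0<\delta<1$, and suppose that*

$$
R:=\operatorname*{ess\,sup}_{\check{\mathbf s}\sim\mathcal D}\sqrt{\sum_{m<m'}[\kappa_m(\check{\mathbf s},\check{\mathbf s})+\kappa_{m'}(\check{\mathbf s},\check{\mathbf s})]^2}<\infty .
$$

*With probability at least $1-\delta$, the inequality*

$$
\big|\mathbb E[g(\check{\mathbf s})]-\bar g_N\big|\le 2RB\sqrt{\frac{\ln(2/\delta)}{N}} \tag{3}
$$

*holds simultaneously for all $B>0$ and all $\{\mathbf U_m\}$ with $\sum_{m<m'}\|\mathbf U_m^\top\mathbf U_m+\mathbf U_{m'}^\top\mathbf U_{m'}\|_F^2\le B^2$. In particular, on the same event, optimizers of (1) that meet this norm constraint satisfy the bound of [2, Th. 1], namely*

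$$
\mathbb E[g(\check{\mathbf s})]\le\bar g_N+3RB\sqrt{\frac{\ln(2/\delta)}{2N}}
+\frac{4B}{N}\sqrt{\sum_{n=1}^N\sum_{m<m'}[\kappa_m(\check{\mathbf s}_n,\check{\mathbf s}_n)+\kappa_{m'}(\check{\mathbf s}_n,\check{\mathbf s}_n)]^2}. \tag{4}
$$

*Proof.* If $R=0$, then $\mathbf Z(\check{\mathbf s})=\mathbf 0$ almost surely and the claim is immediate, so let $R>0$. Write $\mathbf Z_n:=\mathbf Z(\check{\mathbf s}_n)$ and $\boldsymbol\Sigma:=\mathbb E[\mathbf Z(\check{\mathbf s})]$. By (2c), both have norm at most $R$ almost surely. Both are also positive semidefinite, so $\langle\mathbf Z_n,\boldsymbol\Sigma\rangle\ge0$ and

$$
\|\mathbf Z_n-\boldsymbol\Sigma\|_F^2\le\|\mathbf Z_n\|_F^2+\|\boldsymbol\Sigma\|_F^2\le2R^2. \tag{5}
$$

With $\ell:=\ln(2/\delta)$, the matrices $\mathbf Y_n:=\sqrt{\ell/N}\,(\mathbf Z_n-\boldsymbol\Sigma)/R$ are thus independent, have zero mean, and satisfy $\|\mathbf Y_n\|_F\le c:=\sqrt{2\ell/N}$.

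Fix any matrix $\mathbf T$ of the same size, and let $a:=\|\mathbf T\|_F$. By Cauchy–Schwarz, $\langle\mathbf T,\mathbf Y_n\rangle=ac\,\theta$ for a zero-mean random variable $\theta\in[-1,1]$ (take $\theta=0$ if $a=0$). Hence

$$
\|\mathbf T+\mathbf Y_n\|_F^2\le a^2+2ac\,\theta+c^2=\frac{1+\theta}{2}(a+c)^2+\frac{1-\theta}{2}(a-c)^2 .
$$

The function $\cosh\sqrt t=\sum_{k\ge0}t^k/(2k)!$ is increasing and convex on $[0,\infty)$, because its coefficients are positive. Applying it to the last display and taking expectations gives

$$
\mathbb E\cosh\|\mathbf T+\mathbf Y_n\|_F\le\frac{\cosh(a+c)+\cosh(a-c)}{2}=\cosh\|\mathbf T\|_F\,\cosh c. \tag{6}
$$

Let $\mathbf T_n:=\mathbf Y_1+\cdots+\mathbf Y_n$, with $\mathbf T_0:=\mathbf 0$. Since $\mathbf Y_n$ is independent of $\mathbf T_{n-1}$, we may use (6) conditionally with $\mathbf T=\mathbf T_{n-1}$, for $n=N,\ldots,1$. This yields

$$
\mathbb E\cosh\|\mathbf T_N\|_F\le(\cosh c)^N\le e^{Nc^2/2}=e^{\ell},
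$$

where $\cosh c\le e^{c^2/2}$ follows termwise from $(2k)!\ge2^kk!$. By Markov's inequality,

$$
\Pr\big(\|\mathbf T_N\|_F>2\ell\big)\le\frac{e^\ell}{\cosh(2\ell)}\le2e^{-\ell}=\delta. \tag{7}
$$

The event $\|\mathbf T_N\|_F\le2\ell$ involves neither the loadings nor $B$. On this event, (2a), (2b), and Cauchy–Schwarz give

$$
\big|\bar g_N-\mathbb E[g(\check{\mathbf s})]\big|
=\Big|\Big\langle\mathbf Q,\frac1N\sum_{n=1}^N(\mathbf Z_n-\boldsymbol\Sigma)\Big\rangle\Big|
=\frac{R\,|\langle\mathbf Q,\mathbf T_N\rangle|}{\sqrt{\ell N}}
\le2RB\sqrt{\frac{\ell}{N}},
$$

which is (3). Finally, (4) follows because $2<3/\sqrt2$ and its last term is nonnegative. ∎

Three remarks relate this argument to earlier ones.

*Remark 1.* Positivity in (5) is what allows the complexity term to be ignored. The triangle inequality would give only $\|\mathbf Z_n-\boldsymbol\Sigma\|_F\le2R$. The resulting bound $4RB\sqrt{\ln(2/\delta)/(2N)}$ would not imply (4).

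*Remark 2.* One could instead control $\|\mathbf T_N\|_F$ by McDiarmid's inequality, as is done for covariance operators in [14]. Written out in full, that route also contains a chord bound, an iteration over the samples, and Markov's inequality. In addition, it needs a Doob martingale with bounds on its increments, the calculus estimate in Hoeffding's lemma, and a separate bound on $\mathbb E\|\mathbf T_N\|_F$. Inequality (6) removes these three steps by acting on the partial sums themselves.

*Remark 3.* The Rademacher argument fixes $B$ before the sample is drawn. Theorem 1 permits the data-dependent choice $B=\|\mathbf Q\|_F$, which is the value used in the numerical tests of [2, Sec. VII-D]. It also holds for all $\gamma$ and all graphs on a single event, so these may be tuned on the training data without a union bound.

## IV. Dual and Kernel Variants

Theorem 1 applies as stated to the dual method of [2], whose loadings have the form $\mathbf U_m=\mathbf X_m\mathbf A_m$.

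For the kernel method, replace each $\boldsymbol\psi_m$ in $g$ and $R$ by $\boldsymbol\phi_m\circ\boldsymbol\psi_m$. Here $\boldsymbol\phi_m$ is a measurable feature map into a separable real Hilbert space, chosen independently of the sample. Then $\mathbf Q$ and $\mathbf Z(\check{\mathbf s})$ are finite-rank operators, and Section III holds verbatim with the Hilbert–Schmidt inner product. For Gaussian kernels, $\kappa_m(\check{\mathbf s},\check{\mathbf s})=1$, so (3) holds with $R=\sqrt{2M(M-1)}$.

## V. Conclusions

The generalization bound of GMCCA was reduced to the deviation of a single average of positive semidefinite matrices, and that deviation was controlled by the convexity of $\cosh\sqrt t$. The proof is self-contained, recovers the theorem of [2] in full, and shows that its Rademacher term is unnecessary. Bounds for sources that are statistically dependent along the graph would be a natural next step.
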